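# Vector sketches for the Fréchet distance need nearly exponential dimension at every constant distortion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to search a set of trajectories is to replace each one by a vector, so that distances between vectors never exceed the true distances and fall short of them by at most a factor $\alpha$. For the Hausdorff distance on a grid, one coordinate per grid point is enough. We prove that the Fréchet distance, discrete or continuous, has no comparable representation.

For trajectories with at most $m$ vertices, such a sketch in $D$ dimensions requires $\log(mD)=\Omega(m/\alpha^2)$ under the maximum norm, and $\log(mD)=\Omega(m/(\alpha^3\log^6 m))$ under an arbitrary norm. Both bounds hold for trajectories on a line that visit only $O(\alpha\log 2\alpha)$ locations. For constant $\alpha$ and this class of trajectories, the first bound is optimal and the second is optimal up to the logarithmic factors. We also show that a randomized $s$-bit sketch that never discards a near neighbor must discard some $\alpha$-far trajectory with probability at most $2^{s-\Omega(m/\alpha^2)}$, for $\alpha$ up to a small multiple of $\sqrt m$.

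**CCS CONCEPTS:** • Theory of computation → Computational geometry; Random projections and metric embeddings.

**KEYWORDS:** Fréchet distance, sketches, embeddings, pruning, lower bounds

## 1 INTRODUCTION

Most of the work in a similarity query over trajectories consists of ruling out candidates. The classical method [10] computes a feature vector for each trajectory, in such a way that the distance between two vectors is a lower bound on the distance between the trajectories. A candidate whose vector is far from that of the query can then be dropped without risk. The method is effective if the vectors are short and the lower bound is close to the truth.

For the Hausdorff distance both goals can be met. Record, for each point $x$ of the map, the distance from $x$ to the trajectory. Whenever two trajectories are far apart, one of these numbers shows it: some disk meets one trajectory and stays well away from the other. The Fréchet distance is usually the better measure of similarity, because it respects the order of travel. It is natural to ask what takes the place of the disks.

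**Sketches for trajectories.** Astefanoaei, Cesaretti, Katsikouli, Goswami and Sarkar [1] sketch a trajectory by the random disks it meets, and by the order in which it meets them. They prove an approximation factor $O(m)$ for near neighbor search among trajectories with $m$ vertices. They also conjecture that disks at several resolutions give a constant factor estimate of the Fréchet distance, and they use their sketches to prune candidates.

This raises a question that does not depend on the choice of disks. Is there *any* moderately sized collection of stable features that determines the Fréchet distance within a constant factor? Driemel and Silvestri [8] note that no nontrivial embedding of the Fréchet distance is known. An embedding with constant distortion into $\ell_\infty$ of polynomial dimension would give, through [13], a near neighbor structure with approximation $O(\log\log m)$.

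**Our contributions.** We answer the question negatively. The features may be arbitrary functions of the whole trajectory, and may take unlimited time to compute. The following hold for both the discrete and the continuous Fréchet distance, already for trajectories on a line:

- A sketch with distortion $\alpha$ in $\ell_\infty^D$ needs $\log(mD)=\Omega(m/\alpha^2)$, given $\Theta(\alpha)$ available locations (Theorem 5.1). For constant $\alpha$, the optimal dimension on this class is $2^{\Theta(m)}$, which is attained by listing the distances to all possible trajectories.
- A sketch with distortion $\alpha$ in *any* $D$-dimensional normed space needs $\log(mD)=\Omega(m/(\alpha^3\log^6 m))$, given $\Theta(\alpha\log 2\alpha)$ available locations (Theorem 6.1). Polynomial dimension therefore forces distortion $m^{1/3-o(1)}$.
- For $\alpha$ up to a small multiple of $\sqrt m$, a randomized $s$-bit sketch that never discards a near neighbor prunes some $\alpha$-far pair with probability at most $2^{s-\Omega(m/\alpha^2)}$ (Corollary 5.3).
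- Knowing the dataset in advance helps little. Some sets of $n$ trajectories with $O(\alpha\log n)$ vertices need $\ell_\infty$ dimension $n^{\Omega(1/(\alpha\log 2\alpha))}/O(\alpha)$ (Corollary 5.4). Up to the factor $\log 2\alpha$, this exponent is the one that suffices for arbitrary metric spaces.

All of these come from one family of trajectories. A trajectory in the family oscillates, and fades slowly back and forth between two frequencies. The lengths of all the fades can be changed slightly, at the same time, at small cost. A whole oscillation can also be moved from one fade to another at small cost. Adding an oscillation, however, is expensive. So two trajectories can be far apart because one has an extra oscillation, although that oscillation is in no particular place. The effect resembles the geometric phase of a slowly varying oscillator [4].

Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 constructs the trajectories. Section 5 treats the maximum norm and pruning, and Section 6 treats arbitrary norms.

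## 2 RELATED WORKS

Low-dimensional embeddings of Hausdorff metrics were given by Farach-Colton and Indyk [11] and by Backurs and Sidiropoulos [2]. For the Fréchet distance, Indyk [14] works with product metrics, and the hashing schemes in [1, 8] have approximation $O(m)$ at constant collision probability. Another line of work projects the space containing the curves to fewer dimensions [6, 9]. There the output is still a curve, compared by Fréchet distance. Huang, Wang and Zhang [12] recently approximated the distance of a given pair within a constant factor in near-linear time. Our results show that this cannot be done by comparing short vectors in a norm.

Known lower bounds concern the number of bits in a summary. Meintrup, Munteanu and Rohde [17] prove linear bounds for deterministic summaries, and for randomized summaries with approximation below $\sqrt2$. Driemel and Psarros [7] prove cell-probe bounds for small approximation factors. Since $\ell_\infty^m$ can be encoded by curves with $O(m)$ vertices (see [8]), the $\Omega(m/\alpha^2)$ communication bound of [3] also applies to the Fréchet distance.

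Bounds of this kind give at most polynomial lower bounds on dimension. Indeed, the hard instances of [3] already lie in $\ell_\infty^m$, and one coordinate certifies that a pair is far. We are not aware of a published superpolynomial lower bound on the dimension needed for the Fréchet distance.

Two of our tools have close precedents. The count in Lemma 5.2 is a relative of the theorem of Bollobás, Kindler, Leader and O'Donnell [5] on removing cycles from a discrete torus. In Section 6 we play the decay of an averaging operator against the distance from a norm to a Euclidean norm, as Naor [18] does for expanders. The use of Fourier analysis for non-embeddability follows Khot and Naor [15]. The new ingredients are the trajectories and the perturbation in Lemma 6.2.

## 3 PROBLEM DESCRIPTION AND BACKGROUND

A trajectory is a finite sequence of points. Let $\mathcal T(m,\Delta)$ be the set of trajectories with at most $m$ vertices, all in $\{0,1,\dots,\Delta\}\subset\mathbb R$. A lower bound for this class also holds in the plane and in higher dimensions. Throughout, $m\ge2$ and $\alpha\ge1$, logarithms are to base 2, and all implicit constants are absolute.

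| Symbol | Description |
|---|---|
| $m$ | maximum number of vertices |
| $\alpha$, $D$ | distortion and dimension of a sketch |
| $F$, $F_c$ | discrete and continuous Fréchet distance |
| $N$ | number of fades in a trajectory |
| $y=(y_1,\dots,y_N)$ | lengths of the fades, each in $[g,2g]$ |
| $e_j$ | the $j$-th unit vector |
| $1/q$ | spacing of the locations |
| $\Gamma_y$, $P_y$ | a crossfade curve and its sampled trajectory |

Table 1: Notation.

### 3.1 Preliminaries: distance measures and sketches

**Definition 3.1 (Fréchet distances).** A *traversal* of two trajectories starts at their first vertices, ends at their last vertices, and in each step advances by one vertex in one or both of them. The discrete Fréchet distance $F$ is the minimum, over traversals, of the largest distance between paired vertices.

For continuous curves $\Gamma,\Gamma'$ defined on intervals, $F_c(\Gamma,\Gamma')=\inf_\varphi\max_s|\Gamma(s)-\Gamma'(\varphi(s))|$, where $\varphi$ ranges over increasing homeomorphisms between the intervals. We apply $F_c$ to trajectories by linear interpolation.

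Both distances satisfy the triangle inequality, and $F_c\le F$.

**Definition 3.2 (Vector sketch).** A *vector sketch with distortion $\alpha$* is a map $f$ from a set of trajectories to a real normed space such that, for all $P,Q$ in the set,
$$F_c(P,Q)/\alpha\ \le\ \|f(P)-f(Q)\|\ \le\ F(P,Q).$$

After scaling, an embedding of either $F$ or $F_c$ with distortion $\alpha$ satisfies this definition. Our lower bounds therefore cover both distances.

**Definition 3.3 (Safe filter).** An *$s$-bit safe filter at radius $r$* consists of a map $\sigma$ from trajectories to $\{0,1\}^s$ and a rule that, given $\sigma(P)$ and an entire query $Q$, keeps or discards $P$. The map and the rule may be chosen jointly at random. The rule must never discard $P$ when $F(P,Q)\le r$.

### 3.2 Known upper bounds

Any metric space with $n$ points embeds isometrically in $\ell_\infty^n$, by listing the distances to all points. Matoušek [16] showed that, for each integer $k\ge1$, dimension $O(kn^{1/k}\log n)$ suffices for distortion $2k-1$.

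The class $\mathcal T(m,\Delta)$ has at most $(\Delta+1)^{m+1}$ members. For $\alpha\le m$ and $\Delta=O(\alpha)$, it therefore has a sketch in $\ell_\infty^D$ with
$$\log D=O\Big(\frac{m\log 2\alpha}{\alpha}+\log m\Big).$$
For the Hausdorff distance between vertex sets, the $\Delta+1$ distances from the grid points already give an isometric embedding.

## 4 CROSSFADE TRAJECTORIES

### 4.1 Description

Fix integers $g\ge q\ge10^6$ and $N\ge1$. For $y\in[g,2g]^N$, let $t_0=0$, $t_j=y_1+\dots+y_j$ and $T=t_N$. Let $\kappa_j=1$ for even $j$ and $\kappa_j=2$ for odd $j$.

**Definition 4.1 (Crossfade curve).** For $v=j-1+\lambda$, with $1\le j\le N$ and $\lambda\in[0,1]$, define the wave
$$w_v(s)=(1-\lambda)\cos\big(2\pi\kappa_{j-1}(s-t_{j-1})\big)+\lambda\cos\big(2\pi\kappa_j(s-t_j)\big).$$
Let $\Lambda:[0,T]\to[0,N]$ be the piecewise linear map with $\Lambda(t_j)=j$. The *crossfade curve* is $\Gamma_y(s)=w_{\Lambda(s)}(s)$.

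The two formulas for $w_v$ agree when $v$ is an integer. The value $w_v(s)$ is $2$-Lipschitz in $v$ and $4\pi$-Lipschitz in $s$, and $\Lambda$ is $(1/g)$-Lipschitz. Hence $\Gamma_y$ is $13$-Lipschitz, with values in $[-1,1]$. The waves $w_v$ depend on the times $t_j$ only modulo 1.

To obtain trajectories that are close in the *discrete* distance, with a constant number of vertices per oscillation, we need sampling times that move with the waves. Put $h=10^{-6}$.

**Lemma 4.2.** *There are 1-periodic sets $\Sigma(\lambda,a,b)\subset\mathbb R$, for $\lambda\in[0,1]$ and $a,b\in\mathbb R$, with the following properties.*

1. *Each is a nonempty union of at most four cosets of $h\mathbb Z$.*
2. *$\Sigma$ depends on $a,b$ only modulo 1, and $\Sigma(\lambda,a+u,b+u)=\Sigma(\lambda,a,b)+u$.*
3. *$\Sigma$ is $O(1)$-Lipschitz in its arguments, in Hausdorff distance.*
4. *$\Sigma(0,a,b)=a+h\mathbb Z$ and $\Sigma(1,a,b)=b+h\mathbb Z$.*

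*Proof.* Write $\langle v_1,v_2,\dots\rangle=\{0,v_1,v_2,\dots\}+\mathbb Z$. For $x\in[0,1]$ and $i=1,2,3$, let $a_i=\min(1,\max(0,3x-i+1))$. At most one $a_i$ is not an integer, so
$$\langle a_1-a_3\rangle=\langle a_1,-a_3\rangle,\qquad \langle a_1,a_2,-a_3\rangle=\langle a_1+a_2-a_3\rangle .$$
The following three deformations, each with $\mu$ running from 0 to 1, therefore join end to end:
$$\langle\mu(a_1-a_3)\rangle,\qquad\langle a_1,\ (1-\mu)a_1+\mu a_2,\ -a_3\rangle,\qquad\langle(1-\mu)(a_1+a_2-a_3)+\mu x\rangle .$$
Together they give a Lipschitz family $\Theta(\lambda,x)$, $\lambda\in[0,1]$, from $\Theta(0,x)=\mathbb Z$ to $\Theta(1,x)=\langle x\rangle$. At $x=0$ and $x=1$ the set is always $\mathbb Z$, so $\Theta$ extends periodically to all real $x$. Define
$$\Sigma(\lambda,a,b)=\begin{cases}h\mathbb Z+a+\Theta(2\lambda,\,b-a),&\lambda\le1/2,\\ h\mathbb Z+b+\Theta(2-2\lambda,\,a-b),&\lambda\ge1/2.\end{cases}$$
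Both lines give $\{a,b\}+h\mathbb Z$ at $\lambda=1/2$, and the four properties follow. ∎

For $v=j-1+\lambda$ write $\Sigma_v=\Sigma(\lambda,t_{j-1},t_j)$. By property 4 this is well defined at integers, and it is $O(1)$-Lipschitz in $v$.

**Definition 4.3 (Crossfade trajectory).** The set of sampling times is
$$S=\{0,T\}\ \cup\ \bigcup_{n=0}^{\lfloor T\rfloor}\big(\Sigma_{\Lambda(n)}\cap[n-1,n+2]\cap[0,T]\big).$$
The trajectory $P_y$ lists the values $\Gamma_y(s)$ for $s\in S$ in increasing order of $s$, each rounded to a nearest multiple of $1/q$.

Consecutive sampling times differ by at most $h$, and $|S|=O(Ng)$. The vertices lie in $[-1,1]$, so all distances between crossfade trajectories are at most 2. The map $x\mapsto q(x+1)$ takes the vertices into $\{0,\dots,2q\}$. Rescaling does not affect distortion, so we work in $[-1,1]$.

### 4.2 Distances between crossfade trajectories

**Theorem 4.4.** *Let $c_0=1/2000$. There is an absolute constant $C_0\ge1$ such that $P_y$ has at most $C_0Ng$ vertices and the following hold for $y,y'\in[g,2g]^N$.*

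1. *(Stretching.) $F(P_y,P_{y'})\le C_0\,(\|y-y'\|_\infty+1/q)$.*
2. *(Sliding.) If the prefix sums of $y'-y$ are integers of absolute value at most $K$, and the total sum is zero, then $F(P_y,P_{y'})\le C_0\,(K/g+1/q)$.*
3. *(Adding an oscillation.) If $y'=y+e_N$, then $F_c(P_y,P_{y'})\ge c_0$.*

The proof uses two geometric lemmas.

**Lemma 4.5.** *Two increasing finite sequences of reals at Hausdorff distance $\rho$ have discrete Fréchet distance at most $\rho$.*

*Proof.* Their first elements are within $\rho$. Suppose a traversal has reached a pair $(a_i,b_j)$, other than the last, with $|a_i-b_j|\le\rho$. Treat a missing successor as $+\infty$, and assume by symmetry that $a_{i+1}\le b_{j+1}$. If $b_{j+1}-a_{i+1}\le\rho$, advance in both sequences. Otherwise $a_{i+1}$ is within $\rho$ of one of $b_1,\dots,b_j$. Then $b_j-\rho\le a_i\le a_{i+1}\le b_j+\rho$, and we advance in the first sequence only. ∎

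The second lemma says that a curve that never stops moving cannot lose a unit of time.

**Lemma 4.6.** *Let $L\ge1$ be an integer, let $T>0$, and let $\Gamma:[0,T+1]\to\mathbb R$ be $L$-Lipschitz. Suppose that the image of every subinterval of length 1 has diameter at least $1/2$. Then $F_c(\Gamma,\Gamma|_{[0,T]})\ge1/(128L)$.*

*Proof.* Put $B=8L$ and $\epsilon=1/(16B)$. Suppose that an increasing homeomorphism $\varphi:[0,T+1]\to[0,T]$ has $|\Gamma(\varphi(s))-\Gamma(s)|\le\epsilon$ for all $s$.

Let $I_0=[T,T+1]$ and $I_{i+1}=\varphi(I_i)$. Each interval ends where the previous one begins, so their lengths tend to zero. The diameters $d_i=\operatorname{diam}\Gamma(I_i)$ satisfy $d_0\ge1/2$, $d_i\to0$ and $|d_{i+1}-d_i|\le2\epsilon$.

Let $i$ be the first index with $d_i\le1/4$. Each of $d_i,\dots,d_{i+B-1}$ is at least $1/4-2B\epsilon=1/8$. So each of the corresponding intervals has length at least $1/(8L)$, and their union is an interval of length at least 1. On this union, every value of $\Gamma$ is within $B\epsilon$ of $\Gamma(I_i)$. Its image thus has diameter at most $1/4+2B\epsilon<1/2$, a contradiction. ∎

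*Proof of Theorem 4.4.* Primes denote objects built from $y'$.

*Passing from curves to samples.* Let $d(s)=\operatorname{dist}(s,\Sigma_{\Lambda(s)})$. When $|s-n|\le2$, the sets $\Sigma_{\Lambda(s)}$ and $\Sigma_{\Lambda(n)}$ are within Hausdorff distance $O(1/g)$. Also $d(0)=d(T)=0$. It follows that
$$d(p)=O(1/g)\ \text{ for }p\in S,\qquad\operatorname{dist}(s,S)\le d(s)+O(1/g)\ \text{ for }s\in[0,T].\tag{1}$$
For the second bound, take the point of $\Sigma_{\Lambda(\lfloor s\rfloor)}$ nearest to $s$. It is within $h$ of $s$. So either it belongs to $S$, or it lies outside $[0,T]$ and an endpoint is nearer still.

Suppose that $\varphi:[0,T]\to[0,T']$ is a piecewise linear bijection with slopes in $[1/2,2]$, and that for all $s$
$$|\Gamma_y(s)-\Gamma_{y'}(\varphi(s))|\le\eta,\qquad|d(s)-d'(\varphi(s))|\le\eta.\tag{2}$$
Applying (1) to both curves shows that $\varphi(S)$ and $S'$ are within Hausdorff distance $O(\eta+1/g)$. Take the traversal given by Lemma 4.5. Since $\Gamma_{y'}$ is 13-Lipschitz and $g\ge q$, this traversal shows that $F(P_y,P_{y'})=O(\eta+1/q)$. For parts 1 and 2 it remains to verify (2).

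*Part 1.* Let $\varphi$ map each $[t_{j-1},t_j]$ linearly onto $[t'_{j-1},t'_j]$, so that $\Lambda'(\varphi(s))=\Lambda(s)$. For $s$ in the $j$-th interval, both $\Gamma_y(s)$ and $d(s)$ are $O(1)$-Lipschitz functions of the three numbers
$$\lambda,\qquad s-t_{j-1}=\lambda y_j,\qquad s-t_j=(\lambda-1)y_j .$$
For $d$ this uses properties 2 and 3 of Lemma 4.2. Passing to $y'$ and $\varphi(s)$ preserves the first number and changes the others by at most $|y_j-y_j'|$. So (2) holds with $\eta=O(\|y-y'\|_\infty)$.

*Part 2.* Here $T'=T$, and we let $\varphi$ be the identity. Since $t'_j\equiv t_j\pmod 1$, we have $w'_v=w_v$ and $\Sigma'_v=\Sigma_v$ for every $v$. The inverses of $\Lambda$ and $\Lambda'$ differ by at most $K$, so $|\Lambda-\Lambda'|\le K/g$. So (2) holds with $\eta=O(K/g)$.

*Part 3.* Again $w'_v=w_v$. On $[0,T]$ we have $|\Lambda-\Lambda'|\le1/g$, and hence $|\Gamma_y-\Gamma_{y'}|\le2/g$.

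Over any interval of length 1, the wave $w_v$ has mean zero and mean square $((1-\lambda)^2+\lambda^2)/2\ge1/4$. Its range therefore has diameter at least 1. On such an interval $\Gamma_{y'}$ is within $2/g$ of a single wave, so Lemma 4.6 applies to $\Gamma_{y'}$ with $L=13$.

Finally, sampling and rounding move each curve by at most $13h+1/(2q)$ in the distance $F_c$. Therefore
$$F_c(P_y,P_{y'})\ \ge\ \frac1{1664}-\frac2g-26h-\frac1q\ \ge\ c_0 .\qquad∎$$

## 5 MAXIMUM NORM SKETCHES AND SAFE PRUNING

### 5.1 The dimension is exponential

**Theorem 5.1.** *There is an absolute constant $C$ such that, for $\Delta\ge C\alpha$, every vector sketch of $\mathcal T(m,\Delta)$ in $\ell_\infty^D$ with distortion $\alpha$ satisfies*
$$\log(mD)=\Omega(m/\alpha^2).$$

We exhibit many far pairs, of which any one feature can separate only an exponentially small fraction. Set
$$g=q=\lceil10^6C_0\alpha\rceil,\qquad r=5C_0/q,$$
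so that $r<c_0/(2\alpha)$. Let
$$Y=\{g,\ g+1/q,\ \dots,\ g+1\}^{N-1}\times\{g\},\qquad Q_y=P_{y+e_N}\quad(y\in Y).$$
By Theorem 4.4, $F_c(P_y,Q_y)\ge c_0$ for every $y\in Y$. Call two sets of trajectories $\mathcal A,\mathcal B$ *separated* if $F(P,Q)>r$ for all $P\in\mathcal A$ and $Q\in\mathcal B$.

**Lemma 5.2.** *If $\mathcal A$ and $\mathcal B$ are separated, then the set $A=\{y\in Y:P_y\in\mathcal A,\ Q_y\in\mathcal B\}$ has size at most $2^{-(N-1)/q}\,|Y|$.*

*Proof.* We first show that there are no $y,y'\in A$ and $j<N$ with
$$y_j=g+1,\qquad y'_j=g,\qquad|y_i-y'_i|\le2/q\ \text{ for all }i\ne j.\tag{3}$$
For such a pair, stretching gives $F(P_y,P_{y'+e_j})\le3C_0/q$. Sliding with $K=1$ gives $F(P_{y'+e_j},P_{y'+e_N})\le2C_0/q$. Hence $F(P_y,Q_{y'})\le r$, contradicting separation.

Now thicken $A$ one coordinate at a time. Put $A_0=A$ and
$$A_j=\big(A_{j-1}+\{-e_j/q,\ 0,\ e_j/q\}\big)\cap Y\qquad(1\le j<N).$$
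A line of $Y$ in direction $j$ has $q+1$ points. The set $A_{j-1}$ cannot contain both of its ends, since they would come from a pair in $A$ satisfying (3). So a line that meets $A_{j-1}$ contains at most $q$ of its points, and gains at least one more in $A_j$. Thus $|A_j|\ge(1+1/q)|A_{j-1}|$, and
$$|Y|\ \ge\ (1+1/q)^{N-1}|A|\ \ge\ 2^{(N-1)/q}|A|.\qquad∎$$

*Proof of Theorem 5.1.* Let $N=\lfloor m/(C_0q)\rfloor$. If $N<2$ then $m/\alpha^2=O(1)$, and the claim holds because $\log(mD)\ge1$. Otherwise all $P_y$ and $Q_y$ belong to $\mathcal T(m,2q)$ after rescaling.

Let $f=(f_1,\dots,f_D)$ be the sketch, restricted to these trajectories, and put $a=c_0/(4\alpha)$. For each $y\in Y$, some coordinate satisfies $|f_i(P_y)-f_i(Q_y)|\ge4a$. There is then a multiple $\theta$ of $a$ such that one of $P_y,Q_y$ lies in $\{f_i\le\theta\}$ and the other lies in $\{f_i\ge\theta+2a\}$. These two sets are separated, because $f_i$ is 1-Lipschitz for $F$ and $2a>r$.

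Each $f_i$ takes values in an interval of length 2. So there are $O(\alpha D)$ choices of $i$, $\theta$ and the order of the two sets. By Lemma 5.2, each choice accounts for at most a $2^{-(N-1)/q}$ fraction of $Y$. Hence
$$D\ \ge\ 2^{(N-1)/q}/O(\alpha).\tag{4}$$
Since $\alpha\le m$ and $(N-1)/q=\Omega(m/\alpha^2)$, the theorem follows. ∎

### 5.2 Consequences for pruning and for fixed datasets

**Corollary 5.3.** *There are absolute constants $c,C>0$ such that, for $\alpha\le c\sqrt m$ and $\Delta\ge C\alpha$, some radius $r>0$ has the following property. For every $s$-bit safe filter on $\mathcal T(m,\Delta)$ at radius $r$, there are $P,Q$ with $F_c(P,Q)>\alpha r$ such that $P$ is discarded on query $Q$ with probability at most $2^{s-cm/\alpha^2}$.*

*Proof.* Use the same $N$ and the same radius, rescaled. For small $c$ we have $N\ge2$. Fix the randomness of the filter and a string $v\in\{0,1\}^s$. By safety, the set $\{P:\sigma(P)=v\}$ is separated from the set of queries on which $v$ is discarded.

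Summing Lemma 5.2 over $v$, the filter discards at most a $2^{s-(N-1)/q}$ fraction of the pairs $(P_y,Q_y)$. Averaging over the randomness gives one pair with the stated probability. ∎

Disks do far better for the Hausdorff distance. Choose a random grid point $x$, and record whether $P$ has a vertex at $x$ and whether it has one within $r$ of $x$. These two bits safely prune every pair at Hausdorff distance more than $r$, with probability at least the reciprocal of the number of grid points.

**Corollary 5.4.** *For all $n\ge2$ and $\alpha\ge1$, there is a set of at most $n$ trajectories on a line, with $O(\alpha\log n)$ vertices each, for which every vector sketch in $\ell_\infty^D$ with distortion $\alpha$ has*
$$D\ \ge\ n^{\Omega(1/(\alpha\log2\alpha))}/O(\alpha).$$

*Proof.* The derivation of (4) evaluates $f$ only on the at most $2(q+1)^{N-1}$ trajectories $P_y$ and $Q_y$. Take $N-1=\lfloor\log(n/2)/\log(q+1)\rfloor$. ∎

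In particular, this bounds from below the number of reference trajectories in any sketch that stores distances to references and compares them in the maximum norm.

## 6 SKETCHES IN AN ARBITRARY NORM

A norm on $\mathbb R^D$ can be the maximum of exponentially many linear functionals, so Theorem 5.1 does not exclude short sketches in a well-chosen norm. The next theorem does.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for $\Delta\ge C\alpha\log2\alpha$, every vector sketch of $\mathcal T(m,\Delta)$ with distortion $\alpha$ in a $D$-dimensional normed space satisfies*
$$\log(mD)=\Omega\Big(\frac{m}{\alpha^3\log^6m}\Big).$$

We index crossfade trajectories by a finite abelian group. We then construct random perturbations that barely move a trajectory, but almost erase the Fourier components that respond strongly to an added oscillation.

### 6.1 A group of trajectories

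Let $q\ge2^{20}$ and $N\ge q^2$ be powers of two. Put $\ell=\log N$, $g=q\ell^3$ and $W=g-3$. Define
$$G=\big(\tfrac1q\mathbb Z/\mathbb Z\big)^{N-1}\times\big(\tfrac1q\mathbb Z/W\mathbb Z\big).$$
Represent $z\in G$ with $z_j\in[0,1)$ for $j<N$ and $z_N\in[0,W)$, and put $z_0=0$. We associate with $z$ the trajectory $P(z)=P_{y(z)}$, where
$$y_j(z)=g+2+z_j-z_{j-1}\ \in\ [g+1,\,2g-1].$$

Every character of $G$ has the form
$$z\mapsto\exp\Big(2\pi i\Big(\sum_{j<N}a_jz_j+\omega z_N\Big)\Big),\qquad a_j\in\mathbb Z,\quad\omega\in\tfrac1W\mathbb Z .$$
Its *frequency* is the distance from $\omega$ to the nearest integer.

### 6.2 A cheap perturbation that damps high frequencies

Independent small changes $\varepsilon_1,\dots,\varepsilon_N$ to the fade lengths would give the damping we need. However, their prefix sums grow like $\sqrt N$, and returning to the family $P(z)$ would then require a long slide. We therefore reweight the changes to keep all prefix sums small. The weight contains only very low frequencies, so the damping survives.

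**Lemma 6.2.** *For each $k\in\{2,4,8,\dots,q\}$ there is a random element $\delta\in G$ with the following properties.*

1. *If $z\in G$ is uniform and independent of $\delta$, then $\mathbb E\,F(P(z),P(z+\delta))=O(k/q)$.*
2. *Every character $\gamma$ of frequency at least $1/(4k)$ satisfies $|\mathbb E\,\gamma(\delta)|\le\exp(-N/(8q^2))$.*

*Proof.* Put $\eta=k/q$, so that $1/\eta$ is an integer. Put
$$K=16k\ell(\ell+1),\qquad\chi(x)=\Big(\frac{\sin(\pi x/K)}{\pi x/K}\Big)^{2\ell},\qquad\chi(0)=1 .$$
Let $\mu$ be the law of independent $\varepsilon_1,\dots,\varepsilon_N$ that take the values $-\eta,0,\eta$ with probabilities $\frac14,\frac12,\frac14$. For a dyadic interval $I\subseteq\{1,\dots,N\}$, write $\varepsilon(I)=\sum_{j\in I}\varepsilon_j$. Draw $\varepsilon$ from the distribution
$$\nu(\varepsilon)=\frac1Z\,\mu(\varepsilon)\prod_I\chi(\varepsilon(I)),$$
where the product is over all dyadic intervals and $Z$ normalizes. Let $\delta_j=\varepsilon_1+\dots+\varepsilon_j$, and let $\delta$ be the image of $(\delta_1,\dots,\delta_N)$ in $G$.

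*Fourier transforms.* The transform of $\mu$ is
$$\phi(\xi)=\mathbb E_\mu\, e^{2\pi i\langle\xi,\varepsilon\rangle}=\prod_{j=1}^N\cos^2(\pi\eta\xi_j)\ \ge\ 0 .$$
For each $I$, independently, let $\theta_I$ be a sum of $2\ell$ independent uniform variables on $[-\frac1{2K},\frac1{2K}]$. Then $\chi(x)=\mathbb E\,e^{2\pi i\theta_Ix}$. With $\theta=\sum_I\theta_I\mathbf 1_I\in\mathbb R^N$, we obtain
$$\mathbb E_\nu\,e^{2\pi i\langle\xi,\varepsilon\rangle}=\frac{\mathbb E\,\phi(\xi+\theta)}{\mathbb E\,\phi(\theta)} .\tag{5}$$
Each index lies in $\ell+1$ dyadic intervals, so $\|\theta\|_\infty\le\ell(\ell+1)/K=1/(16k)$.

*Part 2.* We have $\gamma(\delta)=e^{2\pi i\langle\xi,\varepsilon\rangle}$, where $\xi_j=\omega+\sum_{j\le j'<N}a_{j'}$. Every $\xi_j$ is congruent to $\omega$ modulo 1. So every coordinate of $\xi+\theta$ is at distance at least $3/(16k)$ from $\mathbb Z$, and hence from its subset $\eta^{-1}\mathbb Z$.

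Let $x=\pi/(16q)$. The numerator of (5) lies in $[0,\cos^{2N}(3x)]$, and the denominator is at least $\cos^{2N}x$. Part 2 follows from
$$\frac{\cos3x}{\cos x}=1-4\sin^2x\ \le\ 1-\frac1{16q^2}.$$

*The dyadic sums are small.* Fix $I$. For $x\in\eta\mathbb Z$, let
$$p(x)=\mathbb E_\mu\Big[\mathbf 1_{\varepsilon(I)=x}\prod_{I'\ne I}\chi(\varepsilon(I'))\Big].$$
By the computation behind (5), every value of the Fourier transform of $p$ is an average of values of $\phi$, and so is nonnegative. Fourier inversion gives $p(x)\le p(0)$. Also $Z=\sum_x\chi(x)p(x)\ge p(0)$. Hence
$$\Pr\nolimits_\nu[\varepsilon(I)=x]=\chi(x)p(x)/Z\ \le\ \chi(x).$$
Since $K/\eta$ is an integer and $\pi^{2\ell}\ge N^3$,
$$\Pr\nolimits_\nu\big[|\varepsilon(I)|>K\big]\ \le\ \pi^{-2\ell}\sum_{x\in\eta\mathbb Z,\ |x|>K}(K/x)^2\ \le\ \frac{2K}{\eta N^3}.$$
There are fewer than $2N$ dyadic intervals. So all of them satisfy $|\varepsilon(I)|\le K$, except with probability at most $64q\ell(\ell+1)/N^2=O(1/q)$. When they do, $|\delta_N|\le K$, and $|\delta_j|\le\ell K$ for every $j$.

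*Part 1.* Condition on any $\varepsilon$ satisfying these bounds. The real number $z_N+\delta_N$ lies outside $[0,W)$ with probability at most $K/W=O(k/q)$. Suppose it lies inside.

Stretching takes $y(z)$ to $y(z)+\varepsilon\in[g,2g]^N$ at cost $O(k/q)$. For $j<N$, the $j$-th prefix sum of $y(z+\delta)-y(z)-\varepsilon$ is the integer $-\lfloor z_j+\delta_j\rfloor$, which has absolute value at most $\ell K+1$. The total sum is zero. Sliding therefore takes $y(z)+\varepsilon$ to $y(z+\delta)$ at cost $O(\ell K/g+1/q)=O(k/q)$.

The excluded events have total probability $O(k/q)$, and on them the distance is at most 2. ∎

### 6.3 Combining the resolutions

*Proof of Theorem 6.1.* We may assume $\alpha\le m$. Let $q$ be the least power of two that is at least $C_1\alpha\log2\alpha$, for a large absolute constant $C_1$. Let $N$ be the largest power of two with $C_0Nq\log^3m\le m$. If there is no such $N\ge q^2$, then $m/(\alpha^3\log^6m)=O(1)$ and there is nothing to prove. Otherwise Section 6.1 applies, and every $P(z)$ belongs to $\mathcal T(m,2q)$ after rescaling.

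Let $f$ be the sketch and put $u(z)=f(P(z))-f(P(0))$, so that $\|u(z)\|\le2$. For a vector-valued function $v$ on $G$, write $\|v\|_1=\mathbb E_z\|v(z)\|$, and let $(\tau v)(z)=v(z+e_N)$. Whenever $z_N<W-1$ we have $y(z+e_N)=y(z)+e_N$. Part 3 of Theorem 4.4 thus gives
$$\|(\tau-1)u\|_1\ \ge\ c_0/(2\alpha).\tag{6}$$

*Splitting by frequency.* Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Let $\hat\beta$ be its Fourier transform, which is real. Let $\Psi_1$ be the identity, and for $k\ge2$ let
$$\Psi_k=\frac1k\sum_{n\in\mathbb Z}\hat\beta(n/k)\,\tau^n .$$
By Poisson summation, $\Psi_k$ multiplies a character by $\sum_n\beta(k(\omega+n))$. This multiplier lies in $[0,1]$, and equals 1 at frequencies up to $1/(4k)$.

For $k\ge2$, the absolute values of the coefficients of $(\tau-1)\Psi_k$ sum to at most $k^{-1}\int|\hat\beta'|$. Hence, for every $k\ge1$ and every $v$,
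$$\|(\tau-1)\Psi_kv\|_1=O(1/k)\,\|v\|_1 .\tag{7}$$
This uses only the triangle inequality, so the constant does not depend on the norm or on $D$.

Write $B_k=(\tau-1)(\Psi_{k/2}-\Psi_k)$. Then
$$\tau-1=(\tau-1)\Psi_q+\sum_{k=2,4,\dots,q}B_k .\tag{8}$$
The multiplier of $B_k$ has absolute value at most 2, and vanishes at frequencies up to $1/(4k)$.

*Bounding one band.* Let $(M_kv)(z)=\mathbb E\,v(z+\delta)$, with $\delta$ as in Lemma 6.2. By part 1 of that lemma, $\|u-M_ku\|_1=O(k/q)$. So (7) gives
$$\|B_k(u-M_ku)\|_1=O(1/q).$$

By part 2, every multiplier of $B_kM_k$ has absolute value at most $2e^{-N/(8q^2)}$. John's theorem provides a Euclidean norm $|\cdot|$ on the target space with $\|x\|\le|x|\le\sqrt D\,\|x\|$. Parseval's identity in this norm gives
$$\|B_kM_ku\|_1\ \le\ \big(\mathbb E_z|B_kM_ku(z)|^2\big)^{1/2}\ \le\ 4\sqrt D\,e^{-N/(8q^2)} .$$

*Summing the bands.* Apply (8) to $u$. Its first term contributes $O(1/q)$ by (7). Together with (6), this yields
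$$\frac{c_0}{2\alpha}\ \le\ O\Big(\frac{\log q}{q}\Big)+4\sqrt D\,e^{-N/(8q^2)}\log q .$$
For $C_1$ large, the first term on the right is at most $c_0/(4\alpha)$. Since $\alpha\log q=O(q)$, we get
$$D\ \ge\ e^{N/(4q^2)}/O(q^2).$$
Finally, $q\le m$ and $q=O(\alpha\log m)$, so
$$\log(mD)=\Omega\Big(\frac N{q^2}\Big)=\Omega\Big(\frac m{q^3\log^3m}\Big)=\Omega\Big(\frac m{\alpha^3\log^6m}\Big).\qquad∎$$

## 7 CONCLUSION

A large Hausdorff distance always has a local witness, which is why a few disks can detect it. A large Fréchet distance need not have any short, stable witness. As a result, constant distortion costs exponential dimension in the maximum norm and nearly exponential dimension in every norm. These are worst-case statements about vector sketches and safe filters. They do not exclude other kinds of near neighbor structures, or good performance on real data.

The exact dependence on large $\alpha$ remains open. For the maximum norm on $\Theta(\alpha)$ locations, the exponent lies between $m/\alpha^2$ and $(m\log2\alpha)/\alpha$, up to constant factors and an additive $O(\log m)$. We also do not know whether the logarithmic loss for general norms is necessary.
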